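# Benefits and limits of partial commitment as a search strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Costa's stochastic model of mate search, a couple either searches at full intensity or marries and stops. We ask how much commitment a society needs, and what the best amount is. A coupled agent now searches with probability $q(z)$, where $z$ is the fraction of strangers preferred to the current mate and $q$ is a fixed nondecreasing function. We take infinitely many agents, independent affinities, and a utility of being single bounded away from the extremes. We prove that singles and breakups disappear if and only if $\int_0^1dz/q(z)=\infty$. For standard Gaussian affinities, let each agent search with the probability that a stranger would beat the current mate by a margin $b$. The average utility at step $t$ then stays bounded if $b<0$, is asymptotic to $\frac23\sqrt{\log t}$ if $b=0$, and equals $\sqrt{\log t}-b/2-1/b+o(1)$ if $b>0$. The margin $b=\sqrt2$ is optimal among all the rules $q$: none stays within a constant less than $\sqrt2$ of $\sqrt{\log t}$ at all large times.

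**Contents.** 1. Introduction · 2. Model and results · 3. Analysis in the large $N$ limit · 4. Conclusions

## 1 Introduction

Suppose you are happy with your mate, though not so happy that you would swear never to look at anyone else. You might choose something in between: you still go out, but the happier you are, the less often you do. Now suppose that everybody behaves this way. If people go out too rarely, mediocre couples last too long. If they go out too often, good couples are destroyed as fast as they are made. How quickly should the wish to go out fade with happiness?

Costa [1] compared the two extremes in a simple model. Agents meet in random pairs, and two agents who prefer each other to their present situations form a couple, leaving their old mates behind. Marriage means that a couple stops searching once both affinities exceed a threshold $\Lambda$. His simulations show that a threshold near one standard deviation beats the absence of marriage. He left open a proof of the large-population limit, and the late-time behavior without marriage.

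We allow every degree of commitment between these extremes. An integral test decides whether the society settles down or churns forever, and the society without marriage churns. For Gaussian affinities we also find an asymptotically best rule. It can be put as advice to a very patient society: *go out with the probability that a stranger would beat your mate by $\sqrt2$ sigmas.*

Searching while matched is a familiar subject in economics. Burdett, Imai and Wright [2] let matched agents choose whether to search, and find steady-state equilibria with too much turnover. Closer to our dynamics, Lage-Castellanos and Mulet [3] derive a mean-field stationary equation for a model in which the two abandoned agents pair up. Loyalty and switching costs have been studied in the deferred acceptance algorithm [4] and in the definition of stability [5]. The two-sided secretary problem [6] treats irrevocable choices with a known horizon. To our knowledge, neither the threshold between churning and settling nor the best rule has been determined before.

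Another related problem is Bouchaud's trap model of glasses [7]. There a particle visits independent random traps, and it ages when the mean trapping time is infinite. Our couples play the role of traps, and the limit law in Proposition 10 is the counterpart of Erickson's uniform law for renewal processes [8]. However, successive couples are not independent samples from a fixed law. They are drawn from a pool of searchers that the dynamics itself produces, and this pool might become dominated by agents who refuse almost everybody. Controlling this feedback is the main new step (Lemmas 6 and 9).

Section 2 gives the model and the theorems. Section 3.1 establishes the large $N$ limit, and Sections 3.2 and 3.3 prove the integral test. Sections 3.4 and 3.5 find the growth of utility, and Section 3.6 proves optimality.

## 2 Model and results

### 2.1 Stochastic matching with partial commitment

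There are $N$ agents. The utility of $i$ when coupled with $j$ is $A_{ij}$, and the off-diagonal entries are independent with a continuous distribution function $F$. The *rank* of a utility $u$ is $1-F(u)$. Thus off-diagonal ranks are uniform on $(0,1)$, and small ranks are good.

The utilities $A_{kk}$ of being single are i.i.d. and independent of the rest. **Throughout, we assume that their ranks lie in $[a,1-a]$ for some $a\in(0,1/4]$.**

In the *Gaussian model*, $F$ is the standard normal law. We write $\bar\Phi=1-F$, and $U(x)=\bar\Phi^{-1}(x)$ for the utility of rank $x$.

A *rule* is a nondecreasing function $q:(0,1]\to[0,1]$, applied in one of two ways. Let an agent give rank $x$ to its mate and receive rank $y$. We put
$$q(x,y)=q(x)\quad\text{(individual rule)},\qquad q(x,y)=q(\max(x,y))\quad\text{(joint rule)}.$$

Everybody is single at $t=0$. Each step has three stages.

1. All singles go out. Each coupled agent goes out independently with probability $q(x,y)$. Those who go out form the *pool*.
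2. The pool is paired uniformly at random. One member is left over if its size is odd.
3. A pair becomes a couple if both members strictly improve their utility. An agent who is left, and does not form a new couple, becomes single.

The rule $q\equiv1$ is Costa's model without marriage. The joint rule $q(z)=\mathbf 1\{z\ge 1-F(\Lambda)\}$ is his marriage.

As in [1], we study societies much larger than the number of steps, so we let $N\to\infty$ first. By Proposition 5 below, the fraction of singles has a limit $S_t$. So does the *turnover*, the fraction of agents who start a new relationship in a given step. In the Gaussian model the average utility has a limit $u_t$.

### 2.2 How much commitment is enough, and how much is best

**Theorem 1.** *Take any rule, and let $I=\int_0^1dz/q(z)$.*

*(a) If $I<\infty$, the fraction of singles and the turnover stay bounded away from zero.*

*(b) If $I=\infty$, both tend to zero. If moreover $q$ is everywhere positive, the rank of a typical agent tends to zero in probability.*

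For the Gaussian model, the *margin rule* with parameter $b\in\mathbb R$ is the individual rule
$$q_b(z)=\bar\Phi\big(U(z)+b\big).$$

**Theorem 2.** *In the Gaussian model with the margin rule, as $t\to\infty$,*
$$u_t=\begin{cases}O(1),&b<0,\\[2pt] \big(\tfrac23+o(1)\big)\sqrt{\log t},&b=0,\\[2pt] \sqrt{\log t}-\dfrac b2-\dfrac1b+o(1),&b>0.\end{cases}$$
*For $b>0$, the utility of a typical agent minus $\sqrt{\log t}$ converges in law to $-b/2-\mathcal E/b$, where $\mathcal E$ is a standard exponential variable. For the rule $q\equiv1$, $u_t$ is bounded.*

The loss $b/2+1/b$ is smallest at $b=\sqrt2$. No other rule improves on this, however irregular it is.

**Theorem 3.** *In the Gaussian model, every rule, individual or joint, satisfies*
$$\liminf_{t\to\infty}\big(u_t-\sqrt{\log t}\big)\le-\sqrt2 .$$

The next statement explains why $\sqrt{\log t}$ is the right benchmark.

**Proposition 4.** *In the Gaussian model, the supremum of $u_t$ over all rules is $\sqrt{\log t}+o(1)$. Marriage, with a threshold chosen for that particular $t$, attains this value up to $o(1)$.*

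### 2.3 Discussion and comments

Marriage is therefore asymptotically best for a society that will be judged at one known date. For a rule that must serve at all dates, the unavoidable loss is exactly $\sqrt2$ standard deviations. The term $b/2$ is the cost of meetings that never take place. The term $1/b$ is the cost of agents who have been left and are still climbing back.

Theorem 1 also shows that the stability of marriage is fragile. If married agents go out with any fixed positive probability, then $I<\infty$, and a positive fraction of the society is single at all times.

Our assumption on the diagonal covers the variant $A_{kk}=0$ of [1, Section 2.3]. It does not cover the version in which $A_{kk}$ is itself Gaussian. Like $\Lambda$ in [1], the rule is a social convention, and we do not claim that it is an equilibrium. Finally, $\sqrt{\log t}$ grows very slowly, and our asymptotic results do not identify the best rule for $t\simeq100$.

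## 3 Analysis in the large $N$ limit

Constants $C,\epsilon>0$ may change from line to line and never depend on $t$. Double integrals are over the unit square unless stated otherwise.

### 3.1 Warm-up: the evolution equation

We define the process of a typical agent recursively. Its state records its rank as a single, whether it is coupled, its current rank $X_t$, and its mate's current rank $X'_t$. For singles we put $X'_t=X_t$. We call $Z_t=\max(X_t,X'_t)$ the *level*. Let $Q_t$ be the agent's probability of going out, and set
$$P_t=\mathbb EQ_t,\qquad G_t(x)=\mathbb E[Q_t;X_t>x],\qquad M_t=\mathbb E[Q_tX_t],\qquad m_t=M_t/P_t .$$
Thus $m_t$ is the probability of being accepted by a random member of the pool. A single remains single with probability at least $a$, so $P_t\ge S_t\ge a^t>0$.

If the agent goes out, it meets a date whose current rank has tail $G_t/P_t$. Two fresh uniform ranks decide whether they form a couple. The agent's mate does the same independently.

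**Proposition 5.** *Fix $t$ and a bounded measurable function of the state. As $N\to\infty$, its average over the agents converges in probability to its expectation for the typical agent. In the Gaussian model the same holds for the utility.*

*Proof.* We use induction on $t$, revealing $A_{ij}$ and $A_{ji}$ only when $i$ and $j$ first meet. By the inductive hypothesis and the law of large numbers, the pool has $(P_t+o(1))N$ members. For each $y$, $(G_t(y)+o(1))N$ of them have rank above $y$.

Condition on the history and the pool. Up to $O(1/N)$ in total variation, the dates of any four members are independent uniform picks from the pool. Up to the same error they are strangers, since nobody has met more than $t$ agents. An agent's next state depends only on its own date and its mate's date.

Hence any two agents who are not mates make independent transitions of the kind described above, up to a uniform $o(1)$ error in total variation. Chebyshev's inequality, applied to the dates and then to the decisions to go out, completes the induction.

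In the Gaussian model, a squared utility is at most a constant plus the sum of $t$ squared Gaussians. This gives the required uniform integrability. ∎

Let $c_t(x,y)$ be the density of $(X_t,X'_t)$ on the event of being coupled. A new couple with ranks $(x,y)$ forms with density $G_t(x)G_t(y)/P_t$. Therefore $c_0=0$ and
$$c_{t+1}=(1-d_t)c_t+m_tJ_t,\qquad J_t(x,y)=\frac{G_t(x)G_t(y)}{M_t},\tag{1}$$
where the breakup probability $d_t$ is given by
$$1-d_t=\big(1-m_t\,xq(x,y)\big)\big(1-m_t\,yq(y,x)\big).$$
In particular $c_t$ is symmetric, and the turnover is $m_tM_t$. Put
$$v(z)=zq(z),\qquad w(x,y)=xq(x,y)+yq(y,x),\qquad \tau_t=\sum_{s<t}m_s .$$
We call $\tau_t$ the *clock*. With $v$ evaluated at $\max(x,y)$, the definitions give
$$v\le w\le2v,\qquad \max\Big(v,\,w-\frac{w^2}4\Big)\le \frac{d_t}{m_t}\le w,\qquad \iint wc_t\le2M_t,\qquad aS_t\le M_t\le m_t\le1.\tag{2}$$

Let $R_t(z)=\mathbb P(Z_t>z)$. In a couple of level above $z$, the less satisfied mate has rank above $z$ and goes out with probability at least $q(z)$. Hence
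$$q(z)R_t(z)\le2G_t(z)\qquad(z<a).\tag{3}$$

In the Gaussian model, put $\xi_t=\frac12(U(X_t)+U(X'_t))$. By symmetry $u_t=\mathbb E\xi_t$, and all utilities are at least $U(1-a)$. Under Lebesgue measure on the square, $\frac12(U(x)+U(y))$ is Gaussian with variance $1/2$. So
$$\mathbb P(\xi_t>r)\le e^{-r^2}\sup c_t\qquad(r\ge U(a)).\tag{4}$$

*Proof of Proposition 4.* Since $m_tJ_t\le1$, we have $c_t\le t$. By (4), $\mathbb E(\xi_t-\sqrt{\log t})_+\to0$ uniformly over rules.

For the lower bound, take the joint rule $\mathbf 1\{z\ge p\}$ with $p^2=4\log t/t$. The pool is the set of unmarried agents, and $G_s(p)\ge P_s/2$ by (3). A mass of at least $p^2P_s/4$ therefore marries at step $s$, so $P_t\le e^{-p^2t/4}=1/t$. Married agents have utility at least $U(p)=\sqrt{\log t}-o(1)$. ∎

### 3.2 The distribution of new couples

We first show that demanding agents cannot account for most new couples, whatever the rule. Define
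$$\Gamma_t(z)=\int_0^zG_t(x)\,dx=zG_t(z)+L_t(z),\qquad L_t(z)=\mathbb E[Q_tX_t;X_t\le z].$$
Note that $\Gamma_t(z)\le\Gamma_t(1)=M_t$.

**Lemma 6.** *For every rule, every $t$ and every $z\le a$, we have $\Gamma_t(z)\le3(z/a)^{1/26}M_t$.*

*Proof.* Fix $z<a$, write $v=v(z)\le1/4$, and drop the index $t$ where possible. Put
$$f=\iint_{[0,z]^2}wc,\qquad n=2\int_0^zc(z,y)\,dy,\qquad i=\frac{\Gamma(z)^2}{M},\qquad j=\frac{2G(z)\Gamma(z)}M .$$
Couples of level at most $z$ contribute $f/2$ to $L(z)$. Any other agent counted in $L(z)$ has a mate of rank above $z$ who goes out at least as often. These agents contribute at most $zG(z)$. Thus
$$\Gamma(z)\le \tfrac12f+2zG(z),\qquad\text{and so}\qquad i\le\tfrac12f+zj.\tag{5}$$

By (1) and (2), the increments over one step satisfy
$$\Delta R\ge m\big(\tfrac78f-i\big),\qquad \Delta n\ge m(j-2vn),\qquad \Delta f\le2vmi .$$
Suppose $v>0$, and let $V=R+\frac54zn-f/(8v)$. Using (5),
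$$\frac{\Delta V}m\ge\tfrac78f-\tfrac54(i-zj)-\tfrac52vzn\ge\tfrac14f-\tfrac52vzn\ge-2vV .$$
Since $V_0=1$ and $2vm<1$, we get $V\ge0$ at all times. That is,
$$f\le8vR+10zvn .$$
This inequality is trivial when $v=0$.

Now fix $t$ and let $z$ vary. We have $vR\le2zG$ by (3), and $vn\le f'$ almost everywhere. So the absolutely continuous function $B=\Gamma+f$ satisfies
$$B\le2zG+\tfrac32f\le26zG+15zf'\le26zB' .$$
Hence $z^{-1/26}B(z)$ is nondecreasing on $(0,a]$. Finally, $B(a)\le3M$ by (2). ∎

Let $J_t^*=P_t^2/M_t=\sup J_t$. We have $\Gamma(z)/z\to P$ as $z\to0$, and $(\Gamma^2/z^2)'=-2\Gamma L/z^3$. Lemma 6 therefore gives, for $z<a$,
$$J_t^*-\frac1{z^2}\iint_{[0,z]^2}J_t\le\int_0^z6\Big(\frac ya\Big)^{1/26}\frac{L_t(y)}{y^3}\,dy.\tag{6}$$
The right side is linear in $c_t$. If $vc_t\le H$ on the whole square, then
$$L_t(y)\le H\int_0^y\!\!\int_0^1\frac{x}{\max(x,x')}\,dx'\,dx\le Hy^2\log(e/y).$$
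In that case the right side of (6) is at most $H\delta(z)$, where
$$\delta(z)=\int_0^z6(y/a)^{1/26}\log(e/y)\,\frac{dy}y\longrightarrow0\qquad(z\to0).\tag{7}$$

**Lemma 7.** *For every rule, $J_t^*\le C$ and $c_t\le C\min(\tau_t,1/v)$, where $C$ depends only on $a$.*

*Proof.* Choose $z_0<a$ with $\delta(z_0)\le1/2$, and let $H_t=\sup vc_t$. By (6) and (7), $J_t^*\le z_0^{-2}+H_t/2$. By (1) and (2),
$$vc_{t+1}\le(1-m_tv)H_t+m_tvJ_t^*\le\max(H_t,J_t^*).$$
Induction from $H_0=0$ gives $H_t,J_t^*\le2z_0^{-2}$. Summing (1) then gives $c_t\le C\tau_t$. ∎

*Proof of Theorem 1(a).* Here $q>0$ everywhere. By Lemma 7, $\mathbb P(Z_t\le z)\le C\int_0^zdy/q(y)$ for $z<a$. So some $z_1<a$ has $R_t(z_1)\ge1/2$ for all $t$.

By (3), $G_t(z_1)\ge g:=q(z_1)/4$. Hence $m_t\ge M_t\ge z_1g$, which bounds the turnover from below.

Also $c_{t+1}\ge g^2$ on $[z_1/2,z_1]^2$. An agent in such a couple becomes single at the next step with probability at least $z_1g\,v(z_1/2)(1-z_1)$. This bounds $S_{t+2}$ from below. ∎

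### 3.3 The age of couples

Define
$$\Theta(\ell)=\int_0^12z\min\big(\ell,1/v(z)\big)\,dz .$$
This function is concave and nondecreasing, with $\Theta(0)=0$ and $\Theta(\infty)=2I$.

**Lemma 8.** *For every rule and all $t,\ell\ge1$,*
$$\mathbb P\big(\text{single at }t,\text{ or }v(Z_t)\ge1/\ell\big)\le C\big(\Theta(\ell)/\Theta(\tau_t)\big)^{\epsilon}.$$

*Proof.* Fix $t$. For $0<\ell\le\tau_t$, let $s(\ell)$ be the last time $s$ with $\tau_t-\tau_s\ge\ell$. Then $\tau_t-\tau_{s(\ell)}<\ell+1$. Let $E(s,r)$ be the event that the agent is not in one and the same couple at all times $s,\dots,r$. Put $p(\ell)=\mathbb P(E(s(\ell),t))$. We will show that $p$ grows at least like a power of $\Theta$.

Take $2\le\ell\le\tau_t/4$, and let $s=s(4\ell)$. Consider the times $r$ with $s(2\ell)\le r<s(\ell)$. Their weights $m_r$ sum to at least $\ell/2$, and
$$\ell\le\tau_r-\tau_s\le\tau_t-\tau_s\le5\ell .$$
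By (2), a couple present at $s$ breaks by time $r$ with probability at least $\frac12\min(1,v\ell)$. It breaks by time $t$ with probability at most $\min(1,10v\ell)$. Therefore
$$\mathbb P(E(s,r))\ge p(4\ell)/20\ge p(\ell)/20.\tag{8}$$

The couples formed in the steps from $s$ to $s(\ell)$ have level density
$$\varphi(z)=\sum_{s\le k<s(\ell)}2m_kG_k(z)\Gamma_k(z)/M_k .$$
On $E(s,r)$, the agent is either single at time $r$ or in one of these couples. The expected clock time that such a couple lives before $t$ is at most $\min(5\ell,1/v)$. For singles, (2) gives $\sum_rm_rS_r\le a^{-1}\int\varphi$. Multiplying (8) by $m_r$ and summing, we obtain
$$\ell\,p(\ell)\le C\int_0^1\varphi(z)\min\big(\ell,1/v(z)\big)\,dz .$$

Let $\zeta=\sup\{z:v(z)<1/\ell\}$. Both $G_k(z)$ and $\Gamma_k(z)/z$ are nonincreasing, hence so is $\varphi(z)/z$. The last integral is therefore at most $\zeta^{-2}\Theta(\ell)\int_0^\zeta\varphi$.

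One of these couples with level below $\zeta$ survives until $t$ with probability at least $e^{-20}$. If it does, the agent is counted in $p(4\ell)$ and not in $p(\ell)$. Since $\Theta(4\ell)\le\Theta(\ell)+3\ell\zeta^2$, there is $\epsilon\in(0,1)$ such that
$$p(4\ell)\ge p(\ell)\Big(1+\frac{3\epsilon\,\ell\zeta^2}{\Theta(\ell)}\Big)\ge p(\ell)\Big(\frac{\Theta(4\ell)}{\Theta(\ell)}\Big)^{\epsilon}.$$
Iterating, and using $p\le1$, we get $p(\ell)\le(4\Theta(\ell)/\Theta(\tau_t))^\epsilon$ for $2\le\ell\le\tau_t$.

Now take $\ell\ge1$ and put $k=(\Theta(\tau_t)/\Theta(\ell))^{1/2}$. We may assume $k\ge2$. Concavity gives $k\ell\le\tau_t$ and $\Theta(k\ell)\le k\Theta(\ell)$. A couple with $v\ge1/\ell$ survives clock time $k\ell$ with probability at most $e^{-k}$. The probability in the lemma is thus at most
$$p(k\ell)+e^{-k}\le(4/k)^\epsilon+e^{-k}.$$
This proves the claim with exponent $\epsilon/2$. ∎

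*Proof of Theorem 1(b).* If $\tau_t$ is bounded, then $M_t\le m_t\to0$. Otherwise $\Theta(\tau_t)\to\infty$. Since $Q_tX_t\le v(Z_t)$ for coupled agents, Lemma 8 then gives $\limsup M_t\le1/\ell$ for every $\ell$.

In both cases $M_t\to0$. Hence $S_t\le M_t/a$ and the turnover $m_tM_t$ tend to zero. If $q(z)>0$ and $z<a$, then (3) and $zG_t(z)\le M_t$ give $R_t(z)\le2M_t/v(z)\to0$. ∎

### 3.4 The pool stays receptive

In this section and the next, the rule is individual and $I=\infty$. We also assume that $q$ is positive and continuous, with
$$q(sz)/q(z)\to s\qquad(z\to0)\quad\text{for every }s>0.\tag{9}$$
Constants may now depend on $q$. Note that $w=v(x)+v(y)$, and that $v(\theta z)\le\theta v(z)$ for $\theta\le1$.

**Lemma 9.** *For all $t$ and $x$, we have $m_t\ge1/C$ and $G_t(x)\ge(1-Cx^{1/4})P_t$. In particular $t/C\le\tau_t\le t$ and $P_t\to0$.*

*Proof.* We construct a second quantity that stays nonnegative. Let $K=e^{21}$ and
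$$\Psi(s)=\begin{cases}0,&s<1,\\-8,&1\le s<2,\\1+1/(2s),&2\le s<K,\\1,&s\ge K.\end{cases}$$
Direct computation gives
$$s-(s-1)\Psi(s)\ge\tfrac12\min(s,1),\qquad\int_0^K(\Psi-1)\,ds>0,\qquad\int_0^\infty\Psi(s)s^{-5/4}\,ds<0.\tag{10}$$

For small $\omega>0$, define $z$ by $v(z)=K\omega$, and let $\psi=\Psi(w/\omega)-1$. Then $|\psi|\le9$, and $\psi$ vanishes outside $[0,z]^2$. By (9), as $\omega\to0$,
$$\frac1{z^2}\iint\psi\to\iint\big(\Psi(K(x^2+y^2))-1\big)=\frac\pi{4K}\int_0^K(\Psi-1)\,ds>0 .$$

Put $V_t=1+\iint\psi c_t=S_t+\iint\Psi(w/\omega)c_t$, and $W=\iint\min(w,\omega)c_t$. By (1),
$$\frac{V_{t+1}-(1-m_t\omega)V_t}{m_t}\ge\iint\big(\omega\Psi(w/\omega)-w\psi\big)c_t+\iint\Big(w-\frac{d_t}{m_t}\Big)\psi c_t+\iint\psi J_t .$$
The first term is at least $W/2$, by (10). The second is at least $-3K^2\omega W$, by (2).

For the third, we have $J_t\ge G_t(z)^2/M_t$ on $[0,z]^2$, and $\iint\psi\ge0$. Also $L_t(z)=\mathbb E[v(X_t);X_t\le z]\le KW$. By Lemma 6,
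$$\iint\psi J_t\ge-9\,\frac{\Gamma_t(z)^2-z^2G_t(z)^2}{M_t}\ge-18\,\frac{\Gamma_t(z)L_t(z)}{M_t}\ge-54K(z/a)^{1/26}W .$$
So the sum of the three terms is nonnegative for all $\omega\le\omega_0$, with $\omega_0$ independent of $t$. As $V_0=1$, we get $V_t\ge0$ for all $t$.

Integrate this inequality against $\omega^{-3/4}d\omega$ over $(0,\omega_0)$:
$$0\le4\omega_0^{1/4}S_t+\iint w^{1/4}\Big(\int_{w/\omega_0}^\infty\Psi(s)s^{-5/4}\,ds\Big)c_t .$$
The inner integral is bounded, and by (10) it is a negative constant when $w\le\omega_0$. With (2), this gives
$$\iint w^{1/4}c_t\le CS_t+C\iint_{w>\omega_0}w^{1/4}c_t\le CM_t .$$

By (9), $q(x)=x^{1+o(1)}$, so $q(x)x^{-1/4}\le Cv(x)^{1/4}\le Cw^{1/4}$. Hence $\mathbb E[Q_tX_t^{-1/4}]\le CM_t$. It follows that $P_t\le CM_t$ and $P_t-G_t(x)\le Cx^{1/4}M_t\le Cx^{1/4}P_t$. Finally, $M_t\to0$ by the proof of Theorem 1(b). ∎

### 3.5 The distribution of couples at late times

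Let $I(z)=\int_z^1dy/q(y)$, and define $z_t$ by $v(z_t)=1/t$ for large $t$. By (9), $z/q(z)$ is slowly varying. Karamata's theorem [10, Proposition 1.5.9a] then says that $I(z)$ is slowly varying at $0$ and that $z/q(z)=o(I(z))$.

**Proposition 10.** *Under the assumptions of Section 3.4, $I(Z_t)/I(z_t)$ converges in law to the uniform distribution on $[0,1]$. Moreover, $\mathbb P(X_t<\eta X'_t)\le C\eta$ for all $\eta\in(0,1)$.*

*Proof.* **Step 1: reduction to a linear formula.** For real $r\ge0$, put
$$\tilde c_r=\sum_{s:\,\tau_{s+1}\le r}P_s\,e^{-w(r-\tau_{s+1})},\qquad h(r)=\iint\tilde c_r .$$
Solving (1) gives
$$c_t(x,y)=\sum_{s<t}\frac{G_s(x)G_s(y)}{P_s}\prod_{s<k<t}\big(1-m_kv(x)\big)\big(1-m_kv(y)\big)\le\tilde c_{\tau_t}(x,y).$$

Fix $\theta<1$. For small $x$ we have $1-m_kv(\theta x)\ge e^{-m_kv(x)}$. With Lemma 9, this gives $c_t(\theta x,\theta y)\ge\theta\,\tilde c_{\tau_t}(x,y)$ on a square $[0,z]^2$ independent of $t$. So $\tilde c_{\tau_t}$ has mass at most $\theta^{-3}$ on this square.

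Off the square, $\tilde c_{\tau_t}\to0$ uniformly, because $P_s\to0$ while $w$ and $m_s$ are bounded below. Since $\iint c_t=1-S_t\to1$, we conclude that
$$\|\tilde c_{\tau_t}-c_t\|_1\to0,\qquad h(\tau_t)\to1 .$$
For $\tau_t\le r<\tau_{t+1}$ we have $h(\tau_{t+1})-P_t\le h(r)\le h(\tau_t)$. Thus $h$ is bounded and $h(r)\to1$.

The function $\tilde c=\tilde c_{\tau_t}$ decreases with $w$, so $\tilde c(0,y)\le\tilde c(x,y/2)$ for $x\le y/2$. Hence
$$\mathbb P(X_t<\eta X'_t)\le\eta\int_0^1y\,\tilde c(0,y)\,dy\le2\eta\,h(\tau_t).$$
This proves the second claim.

**Step 2: the trap model.** Consider a particle on the unit square that starts uniformly and jumps at rate $w$ to a fresh uniform point. Let $p_\omega(r)$ be the probability that $w\le\omega$ at time $r$. We claim that $p_\omega$ is nondecreasing. This is close to Brown's monotonicity results for renewal processes [9], and we include a proof.

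The particle's density $e_r$ solves $\dot e_r=g(r)-we_r$, where $g(r)=\iint we_r$ and $e_0=1$. The generator $\mathcal L\phi=w(\iint\phi-\phi)$ is bounded, self-adjoint and nonpositive on $L^2(dx\,dy/w)$. So $g(r)=\langle w,e^{r\mathcal L}w\rangle$ is nonincreasing. It follows that
$$e^{wr}\dot e_r=g(0)-w+\int_0^re^{ws}g'(s)\,ds$$
decreases with $w$. Thus $\dot e_r$ changes sign at most once as $w$ increases, from positive to negative. Its total integral is zero, which proves the claim.

Let $\pi_\omega$ be the measure on $[0,\infty)$ with distribution function $p_\omega$. Put $\kappa(r)=\iint e^{-wr}$ and $\kappa_\omega(r)=\iint_{w\le\omega}e^{-wr}$. Conditioning on the first jump gives $p_\omega=\kappa_\omega+(1-\kappa)*\pi_\omega$, that is, $\kappa_\omega=\kappa*\pi_\omega$. Consequently
$$\iint_{w\le\omega}\tilde c_r=\int_{[0,r]}h(r-s)\,\pi_\omega(ds),\qquad\int e^{-\lambda s}\pi_\omega(ds)=1-\frac{\iint_{w>\omega}(\lambda+w)^{-1}}{\iint(\lambda+w)^{-1}}.\tag{11}$$

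**Step 3: asymptotics.** Let $Y(\omega)=\iint_{w>\omega}1/w$. By (9), as $z\to0$,
$$\iint_{\max(x,y)>z}\frac1w=\int_z^1\frac2{q(y)}\int_0^1\frac{ds}{1+v(sy)/v(y)}\,dy\sim\frac\pi2I(z).$$
We also have
$$[0,z/2]^2\subset\{w\le v(z)\}\subset[0,z]^2.\tag{12}$$
So $Y(v(z))\sim\frac\pi2I(z)$, and $Y$ is slowly varying. For $\lambda=v(z)$ and any $k\ge1$,
$$\frac k{k+1}Y(k\lambda)\le\iint\frac1{\lambda+w}\le Y(\lambda)+\frac z{q(z)} .$$
Hence $\iint(\lambda+w)^{-1}\sim Y(\lambda)$.

Fix $p\in(0,1)$, take any $y_t$ with $I(y_t)\sim pI(z_t)$, and put $\omega_t=v(y_t)$. Slow variation forces $y_t/z_t\to\infty$, so $t\omega_t\to\infty$. By (11), the Laplace transform of $\pi_{\omega_t}$ at $\theta/t$ tends to $1-p$ for every $\theta>0$. By the continuity theorem for Laplace transforms, $\pi_{\omega_t}[0,\theta t]\to1-p$ for every $\theta>0$.

Since $t/C\le\tau_t\le t$, the measure $\pi_{\omega_t}$ gives mass $1-p+o(1)$ to $[0,\tau_t/2]$ and mass $o(1)$ to $(\tau_t/2,\tau_t]$. Step 1 and (11) now give $\iint_{w\le v(y_t)}c_t\to1-p$. The same holds with $2y_t$ in place of $y_t$. So (12) yields $\mathbb P(Z_t\le y_t)\to1-p$. ∎

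*Proof of Theorem 2.* Under the substitution $z=\bar\Phi(u)$, the measure $dz/q_b(z)$ has density asymptotic to $ue^{bu+b^2/2}$ as $u\to\infty$.

*The bounded cases.* We have $\int_0^zU(y)_+\,dy\le Cz(1+U(z)_+)$. Lemma 7 then gives
$$u_t\le C+C\int_0^1\frac{1+U(z)_+}{q(z)}\,dz .$$
The integral is finite for $q\equiv1$ and for $q_b$ with $b<0$.

For $b\ge0$ we have $I=\infty$. The derivative $d\log q_b/d\log z$ is the ratio of the Gaussian hazard rates at $u+b$ and $u$, which tends to $1$. So (9) holds and Proposition 10 applies.

For fixed $\eta$, $U(\eta z)-U(z)\to0$ as $z\to0$. Since $Z_t\to0$ in probability, the second claim of Proposition 10 shows that $U(X_t)-U(Z_t)$ and $\xi_t-U(Z_t)$ tend to zero in probability.

*The case $b=0$.* Here $q(z)=z$, $I(z)=\log(1/z)$ and $z_t=t^{-1/2}$. As $U(z)\sim\sqrt{2\log(1/z)}$, the ratio $\xi_t/\sqrt{\log t}$ converges in law to the square root of a uniform variable. This limit has mean $2/3$. The ratio is uniformly integrable, by (4) and the lower bound on utilities.

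*The case $b>0$.* The equation $\bar\Phi(u)\bar\Phi(u+b)=1/t$ reads $(u+b/2)^2=\log t+O(\log u)$. Therefore
$$U(z_t)=\sqrt{\log t}-b/2+o(1).$$
Also $\log I(\bar\Phi(u))=bu+\log u+\text{const}+o(1)$. By Proposition 10,
$$b\big(U(Z_t)-U(z_t)\big)+\log\frac{U(Z_t)}{U(z_t)}$$
converges in law to $-\mathcal E$. The two terms have the same sign, so the first is tight and the second tends to zero. This gives the stated limit law.

It remains to prove that $\xi_t-\sqrt{\log t}$ is uniformly integrable. The upper tail is controlled by (4) and $c_t\le t$. For the lower tail, note that $\Theta(1/v(z))=z/q(z)+2I(z)$. Lemmas 8 and 9 then give $\mathbb P(Z_t\ge z)\le C(I(z)/I(z_t))^\epsilon$ for $z\le a$. Since $\xi_t\ge U(Z_t)\ge U(1-a)$, we obtain
$$\mathbb P\big(\xi_t\le U(z_t)-k\big)\le Ce^{-\epsilon bk}\qquad(k\ge0).\qquad∎$$

### 3.6 No rule does better

*Proof of Theorem 3.* Let the rule be arbitrary, and suppose that $u_t\ge\sqrt{\log t}-D$ for all large $t$. We show that $D\ge\sqrt2$. We must have $\tau_t\to\infty$, since otherwise Lemma 7 and (4) would bound $u_t$.

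**Step 1: a random observation time.** For $s\ge1$, put
$$\lambda=e^{-s^2},\qquad\gamma_t=\prod_{k<t}(1+\lambda m_k)^{-1}.$$
Observe the society at an independent time $T$ with
$$\mathbb P(T=t)=\gamma_t-\gamma_{t+1}=\lambda m_t\gamma_{t+1}.$$
Write $\mathbb P_s,\mathbb E_s$ for the law of the state at time $T$. Write $\bar c_s,\bar J_s,\bar J^*_s$ for the averages of $c_T,J_T,J_T^*$. Since $\mathbb P(T<t)\le\lambda t$, we have $T\ge1/(\lambda s^2)$ with probability $1-O(s^{-2})$. Thus, as $s\to\infty$,
$$\mathbb E_s\xi\ge s-D-o(1).\tag{13}$$

Multiply (1) by $\lambda\gamma_{t+1}$ and sum over $t$. The boundary term vanishes, because $\gamma_tc_t\le C\tau_te^{-\lambda\tau_t/2}$. We get $\lambda\bar c_s+\mathbb E[d_Tc_T/m_T]=\bar J_s$. By (2),
$$\frac{\bar J_s}{\lambda+w}\le\bar c_s\le\frac{\bar J^*_s}{\lambda+\max(v,\,w-w^2/4)}.\tag{14}$$
In particular $v\bar c_s\le\bar J^*_s$. The right side of (6) is linear in $c_t$, so we may average (6) over $T$ and then apply (7). This gives
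$$\bar J_s^*-\frac1{z^2}\iint_{[0,z]^2}\bar J_s\le\delta(z)\bar J^*_s .$$
The function $\bar J_s\le\bar J_s^*$ is nonincreasing in each variable. Comparing with its average on $[z/2,z]^2$ shows that $\bar J_s\ge(1-4\delta(z))\bar J_s^*$ on $[0,z/2]^2$.

Let $\chi(s)=-\log\bar J^*_s$. By Lemma 7, this function is bounded below and continuous. The last estimate and (14) give, for each $\eta\in(0,1)$, a number $z_\eta\in(0,a)$ such that
$$\bar c_s\ge(1-\eta)\,e^{\chi(s')-\chi(s)}\,\bar c_{s'}\quad\text{on }[0,z_\eta]^2,\qquad\text{for all }1\le s'\le s.\tag{15}$$

**Step 2: the cost of too few meetings.** Let $\beta=\liminf_{s\to\infty}\chi(s)/s\ge0$. By (14), $\bar c_s\le e^{s^2-\chi(s)}$. For any real $\beta'<\beta$, the bound (4), applied to $\bar c_s$, gives for large $s$
$$\mathbb E_s(\xi-s+\beta'/2)_++\mathbb P_s(\xi>s-\beta'/2)\le2e^{\beta's-\chi(s)}\to0.\tag{16}$$
With (13), this shows that $\beta\le2D$ and that $\mathbb E_s|\xi-s|$ is bounded.

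The probability that either mate has utility above $3s/2$ is at most $Ce^{s^2-9s^2/8}$, which tends to zero. So both utilities tend to infinity in probability, and
$$\mathbb P_s(Z\le z_\eta)\to1.\tag{17}$$

**Step 3: the cost of being left.** The continuous function $\chi(s)-(\beta+\eta)s$ is unbounded below. Let $s\to\infty$ along points where it attains its minimum over $[1,s]$. At these points,
$$\chi(s-k)-\chi(s)\ge-(\beta+\eta)k\qquad(0\le k\le s-1).$$
Fix $k\ge0$ and take $\beta'=\beta-\eta$. Apply (16) and (17) at $s-k$, and then (15). We get
$$\mathbb P_s(\xi\le s-\beta'/2-k)\ge(1-\eta)e^{-(\beta+\eta)k}-o(1).$$
On the other hand,
$$s-\mathbb E_s\xi=\frac{\beta'}2+\int_0^\infty\mathbb P_s(\xi\le s-\beta'/2-k)\,dk-\mathbb E_s(\xi-s+\beta'/2)_+ .$$
By (13), (16) and Fatou's lemma,
$$D\ge\frac{\beta-\eta}2+\frac{1-\eta}{\beta+\eta}.$$
Letting $\eta\to0$ shows that $\beta>0$ and that $D\ge\beta/2+1/\beta\ge\sqrt2$. ∎

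## 4 Conclusions

We placed marriage and unrestricted search in one family of commitment rules. With infinitely many agents and a utility of being single bounded away from the extremes, the society settles exactly when $\int_0^1dz/q(z)$ diverges. For Gaussian affinities, the average utility without commitment is bounded. A fixed rule can make it grow like $\sqrt{\log t}-\sqrt2$, and no rule in the family achieves a smaller constant loss at all large times.

Several questions remain. When the integral converges, we have shown that churning persists, but not that the society approaches a stationary state. An unbounded diagonal would put very demanding singles in the pool, and Lemma 6 would need to be replaced. It would also be interesting to know how much of the loss $\sqrt2$ can be recovered when commitment may depend on the age of the relationship.
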